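# Complexity of the Fletcher–Reeves method for smoothed BV formulations of image restoration problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fletcher–Reeves conjugate gradient method is analysed for the Huber and square-root smoothings of the BV denoising problem. Let $\kappa$ be the standard bound for the condition number, and measure the error in the cost relative to that of the first iterate. With exact line search and no restarts, the relative error falls below $\tau$ in $O(\kappa^4/\tau)$ iterations, for every grid, image and starting point. A polynomial bound also holds for the strong Wolfe line search with curvature parameter below $1/3$. Conversely, for large $\kappa$ and $\tau\le\kappa^{-2}$, every sufficiently large grid carries images for which the method, started from the data and using exact line search, needs $\Theta(\kappa^2\log(1/\tau))$ iterations. This is a factor of order $\kappa$ more than the worst case of steepest descent.

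## 1. Introduction

The purpose of this paper is to find out how many iterations the Fletcher–Reeves method (FR) [1] can need for image denoising, once the BV seminorm [2, 3] has been smoothed.

The question arises from a comparison made by Kärkkäinen, Majava and Mäkelä [4]. They apply FR to two strongly convex smoothings, the $\delta$- and $\varepsilon$-formulations. In their table 5, a $300\times300$ image with $\delta=1$ takes 54 581 iterations, so that the restart scheduled after 90 000 iterations never occurs. The condition number of this problem is at most 1451. For any plausible initial error, steepest descent with exact line search is guaranteed to pass the same stopping test within 19 000 iterations (see section 5). Can FR lose a whole power of the condition number to steepest descent on these formulations? And is its cost polynomial at all?

Global convergence of FR was proved by Zoutendijk [5] for exact line search and by Al-Baali [6] for the strong Wolfe conditions. The inequalities behind these proofs do not yield a polynomial bound (remark 3.1). Das Gupta *et al* [7] gave a non-asymptotic estimate, whose contraction factor tends to one as the iteration proceeds. Uniform rates are otherwise obtained by restarting or by modifying the method, as in [8].

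On the negative side, Powell [9] observed that a search direction almost orthogonal to the gradient tends to stay so, and that on a quadratic function of two variables the angle does not change at all. Examples on which FR does no better than steepest descent are given in [10] and, for up to four iterations, in [7]. We know of no earlier result that bounds the complexity of unrestarted FR on these formulations by a polynomial, or that separates it from steepest descent by a power of $\kappa$.

We prove both. Let $\Delta_k$ be the error in the cost after $k$ iterations without restarts.

- With exact line search, $\Delta_k\le C\kappa^4\Delta_1/k$ for an absolute constant $C$. For the strong Wolfe line search with curvature parameter $\theta_2<1/3$, we obtain $\Delta_k\le(C\kappa^4/k)^{(1-3\theta_2)/(1+5\theta_2)}\Delta_1$, where $C$ depends only on the line search parameters (theorem 3.1).
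- For large $\kappa$ and exact line search, there are images on which $\Delta_k/\Delta_1$ behaves like $k^{-1/2}\exp(-\Theta(k/\kappa^2))$. For the starting point $u^0=z$, this holds over any prescribed number of iterations, provided that the grid is large enough (theorem 4.1).

The second result rests on the effect described by Powell. What is new is that the denoising functional itself creates the bad direction, and that the cosine of its angle with the negative gradient settles at order $1/\kappa$.

The paper is arranged as follows. Section 2 recalls the formulations and estimates their curvature along lines. In section 3, the method is described and the upper bound is proved. The slow images are constructed in section 4. Section 5 relates the results to the experiments in [4] and lists what remains open.

## 2. Description of the formulations

Consider an $N\times N$ grid with mesh size $h$ and $n=N^2$ pixels. For a pixel $i=(i_1,i_2)$, let
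$$(Du)_i=h^{-1}\big(u_{i_1,i_2}-u_{i_1-1,i_2},\ u_{i_1,i_2}-u_{i_1,i_2-1}\big),$$
where a difference that would leave the grid is replaced by zero [4, remark 6.1]. For data $z\in\mathbb R^n$ and parameters $g>0$, $\mu\ge0$, the cost is
$$\mathcal J(u)=\frac12|u-z|^2+\frac\mu2u^TKu+g\sum_i\psi\big(|(Du)_i|\big).\tag{1}$$
Here $K$ is the five-point approximation of the negative Laplacian, and $\psi$ is one of
$$\psi_\delta(t)=\begin{cases}t^2/(2\delta),&t\le\delta,\\ t-\delta/2,&t>\delta,\end{cases}\qquad\quad\psi_\varepsilon(t)=\sqrt{t^2+\varepsilon}.$$
We put $\omega=\delta$ or $\omega=\sqrt\varepsilon$, respectively, and
$$\kappa=1+\frac8{h^2}\Big(\mu+\frac g\omega\Big).\tag{2}$$
Since $\|D\|^2\le8/h^2$ and $\|K\|\le8/h^2$, the cost is strongly convex with modulus one and has a $\kappa$-Lipschitz gradient. If $u^*$ is the minimizer and $\Delta=\mathcal J(u)-\mathcal J(u^*)$, then
$$|u-u^*|^2\le2\Delta\le|\nabla\mathcal J(u)|^2\le2\kappa\Delta.\tag{3}$$
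For every such function, steepest descent with exact line search satisfies [11]
$$\Delta_{k+1}\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\Delta_k\le e^{-4/\kappa}\Delta_k.\tag{4}$$

The upper bound needs one further property. The curvature of $\mathcal J$ along a line may change abruptly, but its changes are controlled by a bounded monotone quantity that depends mildly on the direction. The estimate of the third derivative by the second is familiar from generalized self-concordance [12], and the monotone quantity is modelled on the multipliers of Morawetz [13].

**Lemma 2.1.** *There is a function $\Psi(u,e)$, defined for $u\in\mathbb R^n$ and unit vectors $e$, such that*
$$|\Psi(u,e)|\le\kappa,\qquad|\Psi(u,e)-\Psi(u,e')|\le2\kappa|e-e'|,\tag{5}$$
*and such that the second derivative of $t\mapsto\mathcal J(u+te)$ has oscillation at most $\frac32[\Psi(u+\ell e,e)-\Psi(u,e)]$ on $(0,\ell)$, for every $\ell>0$.*

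**Proof.** Let $y_i(t)=(D(u+te))_i$. Put $\rho_i=|y_i|$ in the $\delta$-case and $\rho_i=(|y_i|^2+\varepsilon)^{1/2}$ in the $\varepsilon$-case. Let $\chi_i=\dot\rho_i|\dot\rho_i|$, except that in the $\delta$-case $\chi_i=0$ whenever $\rho_i\le\delta$. Define
$$\Psi(u+te,e)=\frac g\omega\sum_i\chi_i(t).$$
We have $\dot\rho_i=(y_i/\rho_i)\cdot(De)_i$ with $|y_i/\rho_i|\le1$. Hence (5) follows from $g\|D\|^2/\omega\le\kappa$, the inequality $\big|a|a|-b|b|\big|\le(|a|+|b|)|a-b|$ and the Cauchy–Schwarz inequality.

Let $q_i$ be the second derivative of $\psi(|y_i(t)|)$. In the $\varepsilon$-case, and in the $\delta$-case where $\rho_i>\delta$, we have $q_i=\ddot\rho_i\ge0$ and $\rho_i\ge\omega$. As $\rho_i^2$ is a polynomial of degree at most two, $\dot q_i=-3\dot\rho_i\ddot\rho_i/\rho_i$. Therefore
$$|\dot q_i|\le\frac3{2\omega}\dot\chi_i.$$
In the $\delta$-case, $q_i$ and $\chi_i$ are constant where $\rho_i<\delta$. At a crossing of $\rho_i=\delta$, the function $q_i$ changes between $|\dot y_i|^2/\delta$ and $(|\dot y_i|^2-\dot\rho_i^2)/\delta$. At the same point $\chi_i$ jumps upwards by $\dot\rho_i^2$, whether the line enters or leaves the quadratic zone.

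Thus $\chi_i$ is nondecreasing, and the total variation of $q_i$ on $(0,\ell)$ is at most $\frac3{2\omega}[\chi_i(\ell)-\chi_i(0)]$. The first two terms of (1) have constant second derivative, so summation over $i$ completes the proof. □

## 3. Conjugate gradient method: description and convergence analysis

### 3.1. Description of the algorithm

Write $G_k=\nabla\mathcal J(u^k)$. The usual FR direction is $d_k=-G_k+|G_k|^2|G_{k-1}|^{-2}d_{k-1}$. In terms of $v_k=d_k/|G_k|^2$, the method reads as follows.

**Algorithm 3.1 (FR).**

*Step 1.* Choose $u^0$, and set $v_{-1}=0$, $k=0$.

*Step 2.* If $G_k=0$, stop. Otherwise set $m_k=|G_k|^{-2}$ and $v_k=v_{k-1}-m_kG_k$.

*Step 3.* Find $t_k>0$ by a line search on $\varphi_k(t)=\mathcal J(u^k+tv_k)$. Set $u^{k+1}=u^k+t_kv_k$, increase $k$ by one and go to step 2.

A restart replaces $v_{k-1}$ by zero. The line search is either exact, in which case we put $\theta_2=0$, or satisfies the strong Wolfe conditions
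$$\varphi_k(t_k)\le\varphi_k(0)+\theta_1t_k\varphi_k'(0),\qquad|\varphi_k'(t_k)|\le\theta_2|\varphi_k'(0)|,\qquad0<\theta_1<\theta_2<\tfrac13.$$
In this section, $C$ denotes constants that depend only on $\theta_1$ and $\theta_2$. All formulas refer to the iterations before termination, if it occurs. We use the notation
$$\Delta_k=\mathcal J(u^k)-\mathcal J(u^*),\qquad S_k=|v_k|^2,\qquad P_k=\Delta_kS_k,\qquad c_k^2=\frac{S_k-S_{k-1}}{S_k},$$
$$\eta_k=G_k\cdot v_{k-1},\qquad a_k=G_k\cdot(u^k-u^*),\qquad\lambda=\frac{1-3\theta_2}{1-\theta_2}\in(0,1].$$
Convexity gives $a_k\ge\Delta_k$. The next lemma is classical [5, 6].

**Lemma 3.1.** *We have $2|\eta_k|\le1-\lambda$ and*
$$\lambda m_k\le S_k-S_{k-1}\le(2-\lambda)m_k,\qquad t_kS_k\le2,\qquad\Delta_k-\Delta_{k+1}\ge\frac{\Delta_k}{C\kappa P_k}.\tag{6}$$

**Proof.** We have $\varphi_k'(0)=\eta_k-1$ and $\varphi_k'(t_k)=\eta_{k+1}$. Starting from $\eta_0=0$, induction gives $|\eta_k|\le\theta_2/(1-\theta_2)=(1-\lambda)/2$. The first part of (6) follows from $S_k-S_{k-1}=(1-2\eta_k)m_k$.

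Next, $S_k\le\varphi_k''\le\kappa S_k$, and the integral of $\varphi_k''$ over $(0,t_k)$ equals $1-\eta_k+\eta_{k+1}\in[\lambda,2]$. Hence $\lambda/\kappa\le t_kS_k\le2$. The first Wolfe condition now gives a decrease of at least $\theta_1\lambda/(2\kappa S_k)$. For exact line search, $\varphi_k(t)\le\varphi_k(0)-t+\kappa S_kt^2/2$ gives a decrease of at least $1/(2\kappa S_k)$. □

**Remark 3.1.** With exact line search, the classical argument combines $\Delta_k-\Delta_{k+1}\ge1/(2\kappa S_k)$ with $S_k\le\sum_{j\le k}1/(2\Delta_j)$. For $\kappa\ge8$, these inequalities allow $\Delta_k=(k+1)^{-8/\kappa}$, which would mean exponentially many steps to halve the error.

### 3.2. Convergence analysis

By (6), it suffices to bound $P_k$. We do this with a discrete analogue of the virial identity of mechanics. Let
$$E_k=2P_k+\lambda\,v_k\cdot(u^k-u^*),\qquad T_k=\int_0^{t_k}(t_k-2t)\varphi_k''(t)\,\mathrm dt.$$
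The weight $t_k-2t$ has mean zero, so that
$$|T_k|\le\tfrac14t_k^2\operatorname*{osc}_{(0,t_k)}\varphi_k''.\tag{7}$$

**Lemma 3.2.** *For $k\ge0$,*
$$\begin{aligned}E_{k+1}-E_k={}&S_kT_k-(1-\lambda-\eta_k-\eta_{k+1})t_kS_k\\&+2\Delta_{k+1}(S_{k+1}-S_k)-\lambda m_{k+1}a_{k+1}.\end{aligned}\tag{8}$$
*In particular, with exact line search,*
$$E_{k+1}-E_k=S_kT_k+m_{k+1}(2\Delta_{k+1}-a_{k+1}).\tag{9}$$

**Proof.** Integration by parts gives
$$2(\Delta_k-\Delta_{k+1})=(1-\eta_k-\eta_{k+1})t_k-T_k.$$
Steps 2 and 3 of the algorithm give
$$v_{k+1}\cdot(u^{k+1}-u^*)-v_k\cdot(u^k-u^*)=t_kS_k-m_{k+1}a_{k+1}.$$
Combining these with $P_{k+1}-P_k=\Delta_{k+1}(S_{k+1}-S_k)-(\Delta_k-\Delta_{k+1})S_k$ yields (8). □

**Theorem 3.1.** *Let $q=(1+5\theta_2)/(1-3\theta_2)$, so that $q=1$ for exact line search. For both formulations, every grid, every $z$ and every $u^0$, algorithm 3.1 without restarts satisfies*
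$$\Delta_k\le\Big(\frac{C\kappa^4}k\Big)^{1/q}\Delta_1,\qquad k\ge1.$$

**Proof.** Put $p=(4-3\lambda)/(4-2\lambda)\in[\frac12,1)$. Then $p/(1-p)=q$.

*Step 1. A corrected balance.* In (8), the second term is nonpositive by lemma 3.1. Using $a_k\ge\Delta_k$ and $m_k\ge(S_k-S_{k-1})/(2-\lambda)$ in the last term, we obtain
$$E_k-E_{k-1}\le S_{k-1}T_{k-1}+2p\,c_k^2P_k.$$
Let $e_k=v_k/|v_k|$. By (7), lemma 2.1 and $t_kS_k\le2$,
$$S_kT_k\le\tfrac32\big[\Psi(u^{k+1},e_k)-\Psi(u^k,e_k)\big].$$
Define $H_k=E_k-\frac32\Psi(u^k,e_k)$. Then (5) gives
$$H_k-H_{k-1}\le2p\,c_k^2P_k+3\kappa|e_k-e_{k-1}|.$$
Now $|e_k-e_{k-1}|\le2|v_k-v_{k-1}|/|v_k|=2\sqrt{m_k/S_k}$. By (3), $m_k/S_k\ge1/(2\kappa P_k)$. Therefore
$$\sqrt{m_k/S_k}\le(m_k/S_k)\sqrt{2\kappa P_k}\le Cc_k^2\sqrt{\kappa P_k},$$
and we arrive at
$$H_k-H_{k-1}\le c_k^2\big(2pP_k+C\kappa^{3/2}\sqrt{P_k}\big).\tag{10}$$
Moreover, (3), (5) and (6) give
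$$|H_k-2P_k|\le\sqrt{2P_k}+\tfrac32\kappa,\qquad c_k^2\le1/P_k,\qquad P_k\le P_{k-1}+1.\tag{11}$$

*Step 2. A bound for $P_k$.* We claim that
$$P_k\le C\kappa^3(\Delta_1/\Delta_k)^q,\qquad k\ge1.\tag{12}$$
This is clear if $P_k\le8\kappa^3$. Otherwise, let $l$ be the smallest index such that $P_j>8\kappa^3$ for all $l\le j\le k$. Since $P_0\le1/2$, we have $l\ge1$. By (11), $P_l\le9\kappa^3$, and for $l\le j\le k$ we have $P_j\le H_j\le3P_j$ and $c_j^2\le1/8$.

For $l<j\le k$, Bernoulli's inequality, (10) and (11) yield
$$H_j\Big(\frac{S_{j-1}}{S_j}\Big)^p\le H_j(1-pc_j^2)\le H_{j-1}+C\kappa^{3/2}c_j^2\sqrt{H_j}.$$
Thus $U_j=H_jS_j^{-p}$ satisfies
$$U_j-U_{j-1}\le C\kappa^{3/2}\sqrt{U_j}\,(S_j-S_{j-1})S_j^{-1-p/2}.$$
Let $U=\max_{l\le j\le k}U_j$. Summing and comparing with an integral, we get
$$U\le U_l+C\kappa^{3/2}\sqrt U\,S_l^{-p/2}.$$
As $U_l\le27\kappa^3S_l^{-p}$, it follows that $U\le C\kappa^3S_l^{-p}$. Consequently,
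$$\frac{P_k}{\kappa^3}\le C\Big(\frac{S_k}{S_l}\Big)^p=C\Big(\frac{P_k\Delta_l}{P_l\Delta_k}\Big)^p\le C\Big(\frac{P_k}{\kappa^3}\cdot\frac{\Delta_1}{\Delta_k}\Big)^p,$$
which proves (12).

*Step 3. The rate.* Put $y_k=(\Delta_1/\Delta_k)^q$. Since $q\ge1$, estimates (6) and (12) give
$$y_{k+1}\ge y_k\Big(1+\frac{\Delta_k-\Delta_{k+1}}{\Delta_k}\Big)\ge y_k+\frac1{C\kappa^4}.$$
Together with $y_1=1$, this proves the theorem. □

**Corollary 3.1.** *If the method is restarted with any fixed period $R$, then $\Delta_k\le(C\kappa^5/k)^{1/q}\Delta_0$ for $k\ge1$, with $C$ independent of $R$.*

**Proof.** Let $C_0$ be the constant in theorem 3.1, which covers $k\le R$.

If $R\ge2^qC_0\kappa^4$, each cycle reduces the error by the factor $(C_0\kappa^4/R)^{1/q}\le1/2$. After $j\ge1$ cycles, the total factor is at most $(C_0\kappa^4/(jR))^{1/q}$, because $2^{1-j}\le1/j$. This suffices for $jR\le k<(j+1)R$.

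If $R<2^qC_0\kappa^4$, we use that the first step of each cycle has $P_k\le1/2$. Then (6) gives $\Delta_k/\Delta_0\le\exp(-k/(C\kappa R))\le\min\{1,C\kappa R/k\}$. □

**Remark 3.2.** The grid plays no role in these proofs. They apply to any matrix $D$ with rows grouped into blocks and any positive semidefinite $K$, with $\kappa=1+\mu\|K\|+g\|D\|^2/\omega$. This includes signals, volumes and colour images.

## 4. Slow convergence: model problem and construction of images

In this section the line search is exact and $\mu=0$. The relation $A\asymp B$ means that $A/B$ lies between two positive absolute constants, and $C$ and $O(\cdot)$ also refer to absolute constants.

Let $\gamma_k$ be the angle between $v_k$ and $-G_k$. Since $G_k\cdot v_{k-1}=0$,
$$S_k=\sum_{j\le k}m_j,\qquad\cos\gamma_k=c_k=\frac1{|G_k|\sqrt{S_k}},\qquad\tan\gamma_k=|G_k|\sqrt{S_{k-1}}.\tag{13}$$

### 4.1. A model problem in two variables

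Let $A=\operatorname{diag}(1,3)$ and $\rho=\rho(x)=\sqrt{x^TAx}$. For $0\le\sigma\le1$, consider
$$F(x)=\tfrac12|x|^2+\psi(\rho),\qquad x\in\mathbb R^2.$$
Here $\psi$ is either $\psi_\delta$ with $\delta=\sigma$ or $\psi_\varepsilon-\sigma$ with $\varepsilon=\sigma^2$. For $\sigma=0$, we put $\psi(\rho)=\rho$. The minimizer is the origin, and
$$\nabla F(x)=(I+\alpha A)x,\qquad\alpha=\psi'(\rho)/\rho.$$
The matrix $I+\alpha A$ has condition number at most 3. Hence the angle between $x$ and $\nabla F(x)$ is at most $\pi/6$.

For a nonzero vector $Y=(Y',Y'')$, we apply algorithm 3.1 to $F$ from
$$x_0=Y-\nabla F(Y)=-\alpha(Y)AY.\tag{14}$$
The iterates are denoted by $x_k$, and the notation of section 3 now refers to $F$. Since $|x_0|\le\sqrt3$, all iterates satisfy $|x_k|\le3$.

**Lemma 4.1.** *Let $\sigma=0$. If $Y'/Y''$ is nonzero and sufficiently small, no search line passes through the origin.*

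**Proof.** The $k$th line can contain the origin only if $\gamma_k$ equals the angle between $x_k$ and $G_k$. The first line misses the origin, because $x_0$ is not an eigenvector of $A$.

Let $Y'/Y''\to0$. Then $x_0\to\pm(0,\sqrt3)$ and $G_0\to\pm(0,2\sqrt3)$. The first line tends to the second coordinate axis, so $x_1\to0$. As $G_1\perp G_0$, the direction of $G_1$ approaches the first axis, and so does that of $x_1=(I+\alpha A)^{-1}G_1$. Hence $|G_1|\to1$, and the angle between $x_1$ and $G_1$ tends to zero. On the other hand, $\tan\gamma_1\to1/(2\sqrt3)$ by (13). Thus the second line also misses the origin.

Finally, $|\nabla F|\ge1$ away from the origin. For $k\ge2$, (13) gives inductively $\tan\gamma_k\ge1/|G_1|>\tan(\pi/6)$. □

We fix one such $Y$; it is specified in section 4.2. Write $r=|x|$ and $\bar r=r+\sigma$. For $r\le4$ we have $\alpha\asymp1/\bar r$, and therefore
$$F\asymp r^2/\bar r,\qquad|\nabla F|\asymp r/\bar r.\tag{15}$$
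The second derivative of $F$ in a unit direction $e$ is
$$1+3\alpha\,\frac{\det(x,e)^2}{\rho^2}+\psi''(\rho)\frac{(x^TAe)^2}{\rho^2},\qquad0\le\psi''\le\alpha.$$
It is $\asymp1/\bar r$ whenever the lines spanned by $x$ and $e$ meet at an angle of at least $\pi/4$. The third derivatives of $F$ are $O(\bar r^{-2})$, except on the ellipse $\rho=\sigma$ in the $\delta$-case.

Put $\zeta=2-x\cdot\nabla F/F$. We have
$$x\cdot\nabla F-F=\tfrac12r^2+\rho\psi'-\psi\in[0,\tfrac12r^2+\sigma].$$
Also, $2F-x\cdot\nabla F=2\psi-\rho\psi'$. This equals $(\rho-\sigma)_+$ in the $\delta$-case and $(\sqrt{\rho^2+\sigma^2}-\sigma)^2/\sqrt{\rho^2+\sigma^2}$ in the $\varepsilon$-case. With (15), it follows that $0\le\zeta\le1$ and
$$1-\zeta\le C(F+\sigma/F),\qquad\zeta\le CF/\sigma.\tag{16}$$

**Lemma 4.2.** *There is $c_*>0$ such that the following holds whenever $\sigma>0$ and $c_k\le c_*$. We have $\Delta_{k+1}\asymp\Delta_k$, $c_{k+1}\asymp c_k$, $E_k\asymp P_k$, $E_{k+1}\asymp P_{k+1}$ and*
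$$\log\frac{\Delta_k}{\Delta_{k+1}}\asymp c_k^2,\tag{17}$$
$$\log\frac{E_{k+1}}{E_k}=\tfrac12\zeta(x_{k+1})c_{k+1}^2\big(1+O(c_k)\big)+O\Big(\frac{|T_k|}{\Delta_k}\Big).\tag{18}$$
*Moreover, $|T_k|\le Cc_k^2\Delta_k$. Unless $\Delta_k\asymp\sigma$, we have the better bound $|T_k|\le Cc_k^3\Delta_kr_k/\bar r_k$.*

**Proof.** If $c_*$ is small, the search line meets the line through $0$ and $x$ at an angle of at least $\pi/4$, for all its points $x$ within distance $r_k/10$ of $x_k$. On this segment, the second derivative with respect to arc length is $\asymp1/\bar r_k$.

The initial slope is $-c_k|G_k|$. By (15), the step length is therefore $\ell\asymp c_kr_k$, which is less than $r_k/10$ for small $c_*$. The decrease of $F$ is $\asymp\ell^2/\bar r_k\asymp c_k^2\Delta_k$. This gives (17). Also $r_{k+1}\asymp r_k$ and $m_{k+1}\asymp m_k$, whence $c_{k+1}\asymp c_k$ and $P_{k+1}=P_k(1+O(c_k^2))$.

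By (7), $|T_k|\le C\ell^2/\bar r_k$. If the step does not meet the ellipse $\rho=\sigma$, then even $|T_k|\le C\ell^3/\bar r_k^2$. If it does, then $\Delta_k\asymp\sigma$. This proves the bounds for $T_k$.

Finally, (13) and (15) give $|v_k\cdot x_k|\le\sqrt{S_k}\,r_k\le Cc_kP_k$. Hence $E_k=2P_k(1+O(c_k))$, and the same holds at $k+1$. The last term of (9) equals $\zeta(x_{k+1})c_{k+1}^2P_{k+1}$. Dividing (9) by $E_k$ and taking logarithms gives (18). □

**Proposition 4.1.** *For all sufficiently small $\sigma>0$ and all $k\ge0$,*
$$C^{-1}(k+1)^{-1/2}e^{-C\sigma^2k}\le F(x_k)\le C(k+1)^{-1/2}e^{-\sigma^2k/C}.$$

**Proof.** Let $k_1\le\infty$ be the first index with $\Delta_k<\sigma$.

*The iterations before $k_1$.* Here (15) gives $r_k\asymp\Delta_k$ and $|G_k|\asymp1$. Thus $S_k\asymp k+1$ and $c_k^2\asymp1/(k+1)$. Choose an absolute $k_0$ such that $c_k\le c_*$ for $k_0\le k<k_1$.

As $\sigma\to0$, the function $F$ converges locally uniformly, and its gradient converges locally uniformly away from the origin. Line minimizers converge by strong convexity. By lemma 4.1, the points $x_0,\dots,x_{k_0}$ therefore converge to nonzero limits. For small $\sigma$, we conclude that $k_1>k_0$ and that $\Delta_k\asymp1$ for $k\le k_0$.

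For $k_0\le k<k_1$, we use (16), lemma 4.2 and $\log(S_{k+1}/S_k)=c_{k+1}^2+O(c_k^4)$ to obtain
$$\log\frac{E_{k+1}}{E_k}=\frac12\log\frac{S_{k+1}}{S_k}+O(c_k^3)+O\Big(c_k^2\Big(\Delta_k+\frac\sigma{\Delta_k}\Big)\Big).$$
The series $\sum c_k^3$ is bounded, because $c_k\asymp(k+1)^{-1/2}$. By (17), the sum of the last error terms is at most
$$C\int_{\sigma/C}^{C}\Big(t+\frac\sigma t\Big)\frac{\mathrm dt}t\le C.$$
Hence $\Delta_kS_k\asymp E_k\asymp\sqrt{S_k}$, that is,
$$\Delta_k\asymp(k+1)^{-1/2},\qquad k\le k_1.\tag{19}$$
In particular, $k_1\asymp\sigma^{-2}$, $\Delta_{k_1}\asymp\sigma$, $E_{k_1}\asymp1/\sigma$ and $c_{k_1}\asymp\sigma$.

*The iterations from $k_1$ on.* Now (15) gives $\bar r_k\asymp\sigma$, $r_k/\bar r_k\asymp\sqrt{\Delta_k/\sigma}$ and $c_k^2\asymp\sigma/P_k$. Suppose that $c_j\le c_*$ for $k_1\le j\le k$. By (16) and lemma 4.2,
$$\Big|\log\frac{E_{k+1}}{E_{k_1}}\Big|\le C\sum_{j=k_1}^kc_j^2\sqrt{\Delta_j/\sigma}\le C\int_0^\sigma\sqrt{t/\sigma}\,\frac{\mathrm dt}t\le C.$$
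Thus $P_{k+1}\asymp1/\sigma$ and $c_{k+1}\asymp\sigma$, with constants independent of $k$. For small $\sigma$ this implies $c_{k+1}\le c_*$, and the induction continues.

By (17), $\log(\Delta_k/\Delta_{k+1})\asymp\sigma^2$ for all $k\ge k_1$. Together with (19) and $k_1\asymp\sigma^{-2}$, this proves the claim. □

### 4.2. Construction of the images

**Theorem 4.1.** *Let $\mu=0$ and let the line search be exact. There are absolute constants $\kappa_0$ and $C$ such that, whenever $\kappa\ge\kappa_0$ in (2), the estimate*
$$C^{-1}k^{-1/2}e^{-Ck/\kappa^2}\le\frac{\Delta_k}{\Delta_1}\le Ck^{-1/2}e^{-k/(C\kappa^2)}\tag{20}$$
*holds in the following cases.*

*(i) For the $\delta$-formulation on any grid with $N\ge3$, there are an image $z$ and a starting point $u^0$ such that (20) holds for all $k\ge1$, without restarts.*

*(ii) For either formulation and any $k_{\max}$, there is $N_0=N_0(\kappa,k_{\max})$ with the following property. On every grid with $N\ge N_0$, there is a nonempty open set of images $z$ such that, for $u^0=z$, estimate (20) holds for $1\le k\le k_{\max}$. This remains true if the method is restarted after every $n$ iterations.*

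**Proof.** FR is invariant under scaling of the unknown and of the cost. Measuring $u$ and $z$ in units of $g/h$, we may therefore assume that $g=h=1$ and $\omega=\sigma=8/(\kappa-1)$.

*The pattern.* For $0\le\nu<1$, let $w$ be the chequerboard $w_{i_1,i_2}=-(-1)^{i_1+i_2}$ with two altered values,
$$w_{N,N}=1,\qquad w_{N,N-2}=-1+\nu.$$
Then $(Dw)_{N,N}=0$. At every other pixel except $(1,1)$, which carries no differences, $(Dw)_i\ne0$. Let
$$\mathcal R(u)=\sum_{i\ne(N,N)}\psi(|(Du)_i|),$$
and let $b$ be the gradient at $w$ of $\sum_{i\ne(N,N)}|(Du)_i|$. Direct calculation gives
$$b_{N,N}=0,\qquad b_{N-1,N}=\sqrt2,\qquad b_{N,N-1}=\frac{4-\nu}{\sqrt{4+(2-\nu)^2}},$$
and $|b_i|=2\sqrt2$ for $2\le i_1,i_2\le N-3$.

Let $V$ be the plane with the orthonormal basis
$$\frac{\mathbf e_{N-1,N}-\mathbf e_{N,N-1}}{\sqrt2},\qquad\frac{\mathbf e_{N-1,N}+\mathbf e_{N,N-1}-2\mathbf e_{N,N}}{\sqrt6},$$
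where $\mathbf e_i$ are the coordinate vectors. Write $y\in\mathbb R^n$ as $(x,\xi)\in V\oplus V^\perp$. Then $|(Dy)_{N,N}|=\rho(x)$.

For small $\nu>0$, the component of $b$ in $V$ satisfies the assumption of lemma 4.1, and it does not depend on $N$. We fix such a $\nu$ and let $Y$ be this component.

For $M>0$, take $z=Mw+b$. Then
$$\nabla\mathcal J(Mw+y)=\big(\nabla F(x),\xi\big)+\nabla\mathcal R(Mw+y)-b.\tag{21}$$

*Proof of (i).* Keep $Y$, but use the pattern with $\nu=0$ and $M=3$. Let $y\in V$ with $|y|\le3$. The only terms of $\mathcal R$ that depend on $y$ are those at $(N-1,N)$ and $(N,N-1)$. Their difference vectors remain positive multiples of $(1,1)$, and all terms of $\mathcal R$ that carry differences stay in the linear range of $\psi_\delta$. Hence $\nabla\mathcal R(Mw+y)=b$.

By (21), $u^*=Mw$. If $u^0=Mw+(x_0,0)$ with $x_0$ from (14), the iterates are exactly $Mw+(x_k,0)$. Proposition 4.1 gives (20).

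*Proof of (ii).* Use the fixed $\nu>0$. First consider
$$\hat{\mathcal J}(y)=F(x)+\tfrac12|\xi|^2,\qquad y^0=b=(Y,B).$$
The component $\xi$ of the iterates stays on the line spanned by $B$. We can thus regard this as one fixed problem in three variables, with a scalar $B>0$ that tends to infinity with $N$.

The first iterate is
$$y^1=\big(Y-t\nabla F(Y),\,(1-t)B\big),$$
where $0<t\le1$ by strong convexity. Exactness of the line search means that
$$(1-t)B^2=-\nabla F\big(Y-t\nabla F(Y)\big)\cdot\nabla F(Y)=O(1).$$
As $N\to\infty$, it follows that $y^1\to(x_0,0)$ with $x_0$ from (14). Also $|v_0|\le1/B\to0$.

One iteration of FR depends continuously on the pair $(y^k,v_{k-1})$, as long as the gradient and the new direction are nonzero. Hence $y^k\to(x_{k-1},0)$ for each fixed $k\ge1$. Choose $N_0$ so that $N_0^2>k_{\max}$ and so that, for $N\ge N_0$, the first $k_{\max}$ errors are within a factor 2 of their limits.

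Now fix such an $N$ and let $M\to\infty$. Then $\nabla\mathcal R(Mw+y)\to b$ locally uniformly in $y$. By (21), the gradients of $\mathcal J(Mw+\cdot)$ converge locally uniformly to that of $\hat{\mathcal J}$. All these functions are strongly convex with modulus one, so their minimizers and line minimizers converge as well.

The starting point $u^0=z$ corresponds to $y^0=b$. Therefore $\Delta_1,\dots,\Delta_{k_{\max}}$ converge to the errors for $\hat{\mathcal J}$, and proposition 4.1 gives (20) for large $M$. After enlarging $C$, the same continuity extends (20) to a neighbourhood of $z$. No restart occurs, since $n>k_{\max}$. □

**Corollary 4.1.** *Let $\mu=0$, let $\kappa$ be sufficiently large and let $0<\tau\le\kappa^{-2}$. For either formulation, every sufficiently large grid carries a nonempty open set of images on which FR, with exact line search and $u^0=z$, needs*
$$k\asymp\kappa^2\log(1/\tau)$$
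*iterations to reach $\Delta_k\le\tau\Delta_1$. Steepest descent has the same first iterate and needs at most $2+\frac\kappa4\log(1/\tau)$ iterations.*

**Proof.** Apply theorem 4.1(ii) with $k_{\max}$ a large multiple of $\kappa^2\log(1/\tau)$. The upper estimate in (20) shows that the accuracy is reached by then.

If $\Delta_k\le\tau\Delta_1$ and $t=k/\kappa^2$, the lower estimate gives $t^{-1/2}e^{-Ct}\le C\kappa\tau\le C\sqrt\tau$. Since $t^{-1/2}\ge e^{-t}$, we get $t\ge C^{-1}\log(1/\tau)$ for large $\kappa$. The last statement follows from (4). □

**Remark 4.1.** The slow final rate is not caused by ill-conditioning in the directions that the method uses. In case (i), the cost restricted to $V$ is quadratic near the solution, with condition number below 3. A single restart close enough to $u^*$ would finish the computation in two steps. The delay comes from the memory in $v_k$, which is built up while the iterates spiral around the tip of the smoothed cone.

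## 5. Discussion

### 5.1. Comparison of optimization methods

Table 1 sets the iteration counts for the least smoothed problems in [4, table 5] against (2), with $g=0.002$ and $h=1/(N+1)$. No new experiments were made.

**Table 1.** Iteration counts (it) of FR reported in [4].

| $N$ | $\delta$ | $\kappa$ | it | it$/\kappa$ | $\varepsilon$ | $\kappa$ | it | it$/\kappa$ |
|---|---|---|---|---|---|---|---|---|
| 100 | 1 | 164 | 1 385 | 8.4 | 0.2 | 366 | 1 672 | 4.6 |
| 200 | 1 | 647 | 17 472 | 27.0 | 0.5 | 915 | 14 044 | 15.3 |
| 300 | 1 | 1 451 | 54 581 | 37.6 | 0.7 | 1 734 | 41 010 | 23.7 |

The stopping test in [4] is $|u^{k+1}-u^k|_\infty<10^{-8}$. For steepest descent with exact line search, $|u^{k+1}-u^k|^2\le2\Delta_k$. For $\kappa=1451$, estimate (4) then guarantees termination within 19 000 iterations, even if $\Delta_0$ is as large as $10^6$.

The reported counts grow clearly faster than $\kappa$. Theorem 4.1 shows that such growth can be a property of the method itself, occurring in exact arithmetic and with exact line search. It does not predict these particular counts, which come from other images and an inexact line search.

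### 5.2. Towards sharper bounds

The exponent 2 is exact for the images in theorem 4.1, but we have not determined the worst case over all images. With exact line search and no restarts, for large $\kappa$ and $\tau\le\kappa^{-2}$, the worst-case number of iterations lies between constant multiples of $\kappa^2\log(1/\tau)$ and $\kappa^4/\tau$. The upper bound shows that the cost is polynomial and independent of the grid at fixed $\kappa$, but it is too large to be informative for table 1.

It remains open whether unrestarted FR has a linear rate on these formulations that depends only on $\kappa$. The third formulation in [4], with $\psi(t)=t^s/s$ and $1<s<2$, is not covered, because its gradient is not Lipschitz continuous.
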